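# The Template may not be a Fréchet Mean in the Quotient by a Finite Group of Linear Isometries: a Proof by Comparing Two Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite group act by linear isometries on a Euclidean space, and let $Y$ be a square-integrable random vector whose expected value is the template. Suppose that, with positive probability, $Y$ is strictly closer to another point of the template's orbit than to the template. Then this orbit is not a Fréchet mean in the quotient space. For translations of a discrete torus, under assumptions of density and regularity, this is a theorem of Allassonnière, Devilliers and Pennec. We give a proof of a few lines whose only tool is the usual formula for the variance.

## Introduction

In computational anatomy [5], observations are modelled as noisy, deformed copies of a template. When the deformations form a group and are unknown, only the orbit of each observation is available. The template is then commonly estimated by minimising the variance in the space of orbits. The question is whether this finds the template when infinitely many observations are given.

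Let $M$ be a finite-dimensional Euclidean space and $G$ a finite group acting on $M$ by linear isometries. The example to keep in mind is the discrete torus $G=\mathbb T=(\mathbb Z/N\mathbb Z)^D$, acting on images $x\in\mathbb R^{\mathbb T}$ by $(\tau\cdot x)(\sigma)=x(\sigma+\tau)$. We write $[x]$ for the orbit of $x$ and $\rho([x],[\mu])=\min_{g\in G}\|g\cdot x-\mu\|$ for the quotient distance.

Let $Y$ be a random vector in $M$ with template $y_0=\mathbb E(Y)$. The variance of $[Y]$ at $[\mu]$ is

$$J(\mu)=\mathbb E\,\rho([Y],[\mu])^2, \tag{1}$$

and the Fréchet means of $[Y]$ are the orbits of the minimisers of $J$. We assume $\mathbb E\|Y\|^2<\infty$, which is exactly the condition for $J$ to be finite. We shall prove that $[y_0]$ is not a Fréchet mean when

$$\mathbb P\big(\rho([Y],[y_0])<\|Y-y_0\|\big)>0. \tag{2}$$

The bias was observed numerically in [1], and explained for Gaussian noise in [8]. Allassonnière, Devilliers and Pennec [2, Theorem 1] proved it for the discrete torus, when $Y$ has a density with large enough support and $y_0$ has trivial isotropy group. Their proof computes a weak gradient of $J$, shows that it is a true gradient at regular points, and checks that it does not vanish at $y_0$.

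The simplest earlier proof that we know is due to Devilliers, Allassonnière, Trouvé and Pennec [3, Theorem 4.1]. Condition (2) comes from their work, which treats arbitrary groups of linear isometries of a Hilbert space. They rewrite (2) in terms of $\sup_g\langle g\cdot Y,y_0\rangle$ and expand $a\mapsto J(ay_0)$, for $a\geq0$, as a quadratic polynomial. They then solve for its minimiser, which requires $y_0\ne0$, and show that this minimiser exceeds $1$.

That proof is already short, but for a finite group its four steps can be replaced by one observation. *Registering the data on the template preserves their norms. If it also preserved their mean, it would preserve their variance, whereas it brings them closer to the template.* So the mean moves, and the new mean does better than the template. Condition (2) is used as it stands. No formula for $J$ away from $y_0$ is needed, and there is no derivative and no parameter to optimise.

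The ingredients are known. The registered variable appears in [2], where its mean is shown to differ from $y_0$ by an equivalent computation with dot products. That registering and then averaging cannot increase $J$ is the principle of Lloyd's algorithm [7], of Ziezold's algorithm [10] and of the max-max algorithm [1,4]. For finite samples, local minimisers of $J$ are known to be averages of registered data; see [6, Theorem 3.1] and [9, Theorem 2.1]. The invariance of the second moment is also used in [9, Proposition 2.6]. Our contribution is only to combine these ideas into a direct proof of the bias, and we rely on none of the results just cited.

Section 1 contains the proof. Section 2 applies the same construction to two pixels with Gaussian noise. The Discussion extends the argument to infinite groups acting on a separable Hilbert space, at the price of a passage to the limit which [3] does not need.

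## 1 Presence of a bias for any finite group of linear isometries

### 1.1 The variance formula

For a square-integrable random vector $X$, put $\operatorname{Var}(X)=\mathbb E\|X-\mathbb E(X)\|^2$. Since $X-\mathbb E(X)$ is centred, we have for every $\mu\in M$

$$\mathbb E\|X-\mu\|^2=\operatorname{Var}(X)+\|\mathbb E(X)-\mu\|^2. \tag{3}$$

This gives two familiar facts, the second by taking $\mu=0$:

- **(a)** $\mathbb E(X)$ is the only minimiser of $\mu\mapsto\mathbb E\|X-\mu\|^2$;
- **(b)** $\operatorname{Var}(X)=\mathbb E\|X\|^2-\|\mathbb E(X)\|^2$.

### 1.2 Registration moves the mean

Let $Z$ be the point of the orbit $[Y]$ nearest to $y_0$. Ties are broken by a fixed ordering of $G$, so that $Z$ is measurable. We have $\|Z\|=\|Y\|$ and $\|Z-y_0\|\leq\|Y-y_0\|$. By (2), this inequality is strict with positive probability, hence

$$\mathbb E\|Z-y_0\|^2<\mathbb E\|Y-y_0\|^2. \tag{4}$$

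If $\mathbb E(Z)$ were $y_0$, both sides of (4) would equal $\mathbb E\|Y\|^2-\|y_0\|^2$ by (b). So $\mathbb E(Z)\neq y_0$. Since $Z\in[Y]$, fact (a) now gives

$$J(\mathbb E(Z))\;\leq\;\mathbb E\|Z-\mathbb E(Z)\|^2\;<\;\mathbb E\|Z-y_0\|^2\;=\;J(y_0). \tag{5}$$

This completes the proof of the following statement.

**Theorem 1.** *Let $G$ be a finite group acting by linear isometries on a Euclidean space $M$. Let $Y$ be a square-integrable random vector in $M$, with expected value $y_0$. If (2) holds, then $[y_0]$ is not a Fréchet mean of $[Y]$.*

Theorem 1 of [2] is a special case. Its hypothesis is that the support of the density of $Y$, understood as the support of its law, contains a neighbourhood of a point $y$ with $\|y-\tau\cdot y_0\|<\|y-y_0\|$ for some $\tau\in\mathbb T$. This strict inequality defines an open set which meets the support. So $Y$ falls in this set with positive probability, and (2) holds. Neither the density nor the assumption on the isotropy group is needed.

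*Remark 1.* The template is not even a local minimiser. For $0<s\leq1$, let $\mu_s=y_0+s(\mathbb E(Z)-y_0)$. By (3),

$$J(\mu_s)\leq\mathbb E\|Z-\mu_s\|^2=J(y_0)-s(2-s)\|\mathbb E(Z)-y_0\|^2<J(y_0).$$

*Remark 2.* The second moment is implicit in [2], where $J$ is finite. If only $\mathbb E\|Y\|<\infty$, one may define Fréchet means as the minimisers of $\mathbb E\big(\rho([Y],[\mu])^2-\|Y\|^2\big)$. The proof still works after subtracting $\|Y\|^2$ inside each expectation of a squared distance. Indeed, for $X=Y$ or $X=Z$, facts (a) and (b) are replaced by the identity

$$\mathbb E\big(\|X-\mu\|^2-\|Y\|^2\big)=\|\mathbb E(X)-\mu\|^2-\|\mathbb E(X)\|^2.$$

## 2 Example with two pixels

We revisit the example of [2, Section 2], in which $\mathbb E(Z)$ represents the Fréchet mean itself. The group $\mathbb Z/2\mathbb Z$ acts on $\mathbb R^2$ by exchanging the coordinates, that is, by the reflection in the diagonal $L$. Put $e=(-1,1)/\sqrt2$ and $H=\{x:\langle x,e\rangle\geq0\}$. We take $Y\sim\mathcal N(y_0,\sigma^2I)$ with $\sigma>0$ and $d=\langle y_0,e\rangle>0$, so that $d=\operatorname{dist}(y_0,L)$.

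### 2.1 Registration folds the plane

Each orbit has exactly one point in the half-plane $H$. This point is a nearest point of the orbit to every $\mu\in H$. Therefore, with $S=\langle Y,e\rangle$,

$$Z=Y+2\max(-S,0)\,e,\qquad J(\mu)=\mathbb E\|Z-\mu\|^2\quad\text{for all }\mu\in H.$$

Since $\mathbb E(Z)\in H$, fact (a) shows that $[\mathbb E(Z)]$ is the unique Fréchet mean, as in [2, Lemma 1].

### 2.2 Size of the bias

Both $y_0$ and $\mathbb E(Z)$ lie in $H$, so the distance between their orbits is $\|\mathbb E(Z)-y_0\|=2\,\mathbb E\max(-S,0)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. As $S\sim\mathcal N(d,\sigma^2)$,

$$\mathbb E\max(-S,0)=\int_{d/\sigma}^{\infty}(\sigma u-d)\,\varphi(u)\,du=\sigma\varphi(d/\sigma)-d\,\Phi(-d/\sigma).$$

We obtain in closed form the bias which [2, Theorem 2] expresses as an integral.

**Theorem 2.** *For the two-pixel Gaussian model above, the unique Fréchet mean of $[Y]$ is $[y_0+\beta e]$. Its distance to $[y_0]$ is*

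$$\beta=2\sigma\,\varphi(d/\sigma)-2d\,\Phi(-d/\sigma).$$

## Discussion

The proof of Theorem 1 has two steps. The preservation of norms forces registration to move the mean, and the minimising property of the mean turns this displacement into a decrease of $J$. Finiteness of the group served only to choose $Z$.

What happens for an infinite group? Let $G$ be any group of linear isometries of a separable Hilbert space, with $\rho$ defined by an infimum, and let $Y$ be square-integrable and satisfy (2). A nearest point may no longer exist, but approximate registration is enough.

Choose $g_1,g_2,\dots$ such that the points $g_i^{-1}\cdot y_0$ are dense in $[y_0]$. Let $Z_k$ be the first point nearest to $y_0$ among $g_1\cdot Y,\dots,g_k\cdot Y$. Then $\|Z_k-y_0\|$ decreases to $\rho([Y],[y_0])$, so by (3) and dominated convergence,

$$\operatorname{Var}(Z_k)+\|\mathbb E(Z_k)-y_0\|^2\longrightarrow J(y_0).$$

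Suppose that $y_0$ minimises $J$. Then $\operatorname{Var}(Z_k)\geq J(\mathbb E(Z_k))\geq J(y_0)$, which forces $\mathbb E(Z_k)\to y_0$ and $\operatorname{Var}(Z_k)\to J(y_0)$. By (b), we also have $\operatorname{Var}(Z_k)\to\operatorname{Var}(Y)$. Thus $J(y_0)=\mathbb E\|Y-y_0\|^2$, contradicting (2). This recovers [3, Theorem 4.1] for separable spaces.

In this generality, preserving distances without preserving norms is not enough. Let $\mathbb Z$ act on $\mathbb R$ by translations, and let $Y=\pm1$ with equal probabilities. Then (2) holds, yet $J(y_0)=0$.

Finally, (2) is sufficient for a bias but not necessary, even for a group of order two [9, Example 3.10]. When it fails, one may take $Z=Y$, and registering on the template does not reveal whether a better point exists elsewhere.

## References

1. Allassonnière, S., Amit, Y., Trouvé, A.: Towards a coherent statistical framework for dense deformable template estimation. Journal of the Royal Statistical Society, Series B 69(1), 3–29 (2007)
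2. Allassonnière, S., Devilliers, L., Pennec, X.: Estimating the template in the total space with the Fréchet mean on quotient spaces may have a bias: a case study on vector spaces quotiented by the group of translations. In: Mathematical Foundations of Computational Anatomy (MFCA'15), pp. 131–142 (2015)
3. Devilliers, L., Allassonnière, S., Trouvé, A., Pennec, X.: Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. SIAM Journal on Imaging Sciences 10(3) (2017). Numbering as in arXiv:1608.03703
4. Devilliers, L., Allassonnière, S., Trouvé, A., Pennec, X.: Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. Entropy 19(6), 288 (2017). arXiv:1706.10125
5. Grenander, U., Miller, M.I.: Computational anatomy: an emerging discipline. Quarterly of Applied Mathematics 56(4), 617–694 (1998)
6. Jain, B.J.: Properties of the sample mean in graph spaces and the majorize-minimize-mean algorithm. arXiv:1511.00871 (2015)
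7. Lloyd, S.P.: Least squares quantization in PCM. IEEE Transactions on Information Theory 28(2), 129–137 (1982)
8. Miolane, N., Pennec, X.: Biased estimators on quotient spaces. In: Geometric Science of Information (2015)
9. Mixon, D.G., Needham, T., Willey, N.: Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191 (2026)
10. Ziezold, H.: Mean figures and mean shapes applied to biological figure and shape distributions in the plane. Biometrical Journal 36(4), 491–510 (1994)
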